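# Gamma-rank probabilities via coin tossing with application to ordered-mean mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that independent gamma variables with integer shapes fall in a given order is a nested sum of products of negative-binomial probabilities. A short proof of this formula is presented, in which the gamma variables are generated by splitting one Poisson process with a succession of coins. Each negative-binomial variable counts the tails of its own coin, so no integral has to be evaluated. The same argument gives the mutual independence conjectured by Newton and Chung. A separate short argument extends their linear-independence theorem to any number of groups.

*AMS subject classifications.* Primary 60E15; secondary 60G55, 62H30.

*Key words and phrases.* Gamma ranking, negative binomial, Poisson splitting, rank probability.

## 1. Introduction

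When expression is measured in several cellular states, genes can be grouped by the order in which their expected values fall. The gamma-ranking method of Newton and Chung (2010) does this with a mixture model, and it requires, for every gene and candidate ordering, the probability that certain independent gamma variables are decreasing. The same probability describes the finishing order in a game or race [e.g., Henery (1983), Stern (1990)].

The main result of Newton and Chung (2010), their Theorem 2, writes this probability as a finite sum of products of negative-binomial terms. A note added in proof credits the formula to Henery (1983). Its form suggests an event in independent counts, and Newton and Chung identified both the counts and the event. They left the independence as a conjecture, however, and obtained the formula by repeated integration.

Here the counts are constructed so that their independence is visible from the start, and the formula is then read off. After a summary of the mixture model (Section 2), the result is stated for any number of variables, with arbitrary positive integer shapes and positive rates (Section 3). Its proof takes three paragraphs and one elementary lemma (Appendix A). As a supplement, linear independence of the mixture components and strict concavity of the log likelihood are obtained for all designs (Section 4).

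## 2. Mixture over ordered means

A gene provides positive measurements $x=(x_1,\ldots,x_n)$ in $p$ groups. Group $j$ has $n_j\ge1$ measurements, with sum $s_j$. Given a vector $\theta=(\theta_1,\ldots,\theta_p)$ of inverse means, the measurements are independent, and those in group $j$ are gamma distributed with shape $\alpha$ and rate $\alpha\theta_j$.

A structure $\eta$ is an ordered partition of the groups. It specifies the set $C_\eta$ of vectors $\theta\in(0,\infty)^p$ that are constant on each block and strictly decreasing from one block to the next. Different structures give disjoint sets. Under $\eta$, the vector $\theta$ has the distribution $Q_\eta$ on $C_\eta$ obtained by drawing the block values independently, as gamma variables with shape $\alpha_0$ and rate $\alpha_0\nu_0$, and conditioning on their order. The component density is therefore

$$
p(x\mid\eta)=h(x)\int e^{-\alpha s\cdot\theta}\,w(\theta)\,Q_\eta(d\theta),
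\tag{1}
$$

where $h(x)=\prod_i\{\alpha^\alpha x_i^{\alpha-1}/\Gamma(\alpha)\}$ and $w(\theta)=\prod_j\theta_j^{\alpha n_j}$. In terms of the block values, (1) integrates a product of gamma kernels over decreasing sequences. This is how ordering probabilities enter the model.

## 3. Gamma-rank probabilities

Let $Z_1,\ldots,Z_K$, $K\ge2$, be independent gamma variables with positive integer shapes $a_k$ and positive rates $\lambda_k$. Write $\Lambda_k=\lambda_1+\cdots+\lambda_k$ and

$$
E=\{Z_1>Z_2>\cdots>Z_K\}.
$$

For $K=2$, reducing $E$ to a question about one coin is a textbook exercise [e.g., Zukerman (2013), Homework 1.20]. Henery (1983) reached the general formula through a negative-binomial formulation of a game, and Stern (1990) treated common shapes. The full texts of those two articles were not available for comparison, so the proof given here is compared in detail only with that of Newton and Chung (2010). No priority is claimed for the formula or for its interpretation by negative-binomial variables.

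Following Newton and Chung, realize $Z_k$ as the $a_k$th point of a Poisson process $\mathbb N_k$ of rate $\lambda_k$ on $(0,\infty)$, the $K$ processes being independent. Put $\mathbb M_k=\mathbb N_1+\cdots+\mathbb N_k$, and define the counts

$$
M_0=0,\qquad M_k=\mathbb M_k(0,Z_{k+1}],\quad 1\le k<K.
$$

For integers $m\ge0$, let

$$
p_k(m)=\binom{m+a_{k+1}-1}{m}
\left(\frac{\lambda_{k+1}}{\Lambda_{k+1}}\right)^{a_{k+1}}
\left(\frac{\Lambda_k}{\Lambda_{k+1}}\right)^{m}.
\tag{2}
$$

**Theorem 1.** *The counts $M_1,\ldots,M_{K-1}$ are mutually independent, with mass functions $p_1,\ldots,p_{K-1}$. Almost surely, for $1\le k<K$,*

$$
Z_k>Z_{k+1}\quad\Longleftrightarrow\quad M_k<M_{k-1}+a_k.
\tag{3}
$$

*Consequently,*

$$
P(E)=\sum_{m_1=0}^{a_1-1}\ \sum_{m_2=0}^{m_1+a_2-1}\cdots
\sum_{m_{K-1}=0}^{m_{K-2}+a_{K-1}-1}
p_1(m_1)p_2(m_2)\cdots p_{K-1}(m_{K-1}).
\tag{4}
$$

Formula (4) is Theorem 2 of Newton and Chung (2010). Their proof writes $P(E)$ as a $K$-fold integral and establishes by induction a nested-sum expression for each partial integral. Every step uses Poisson–gamma conjugacy and the identity between gamma and Poisson tails. The equivalence (3) is also theirs. It appears after their proof, together with the independence conjecture, which they report having verified by direct evaluation for $K=3$ and $K=4$.

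The proof in Appendix A runs their embedding backward. It begins with the pooled process $\mathbb M_K$ and removes $\mathbb N_K,\mathbb N_{K-1},\ldots$ in turn, with a new coin for each removal. The important choice is to assign the tosses to points by their rank *among the points still present*. Earlier removals then affect where the tosses land on the time axis, but they do not affect the sequence of heads and tails, and $M_k$ depends only on that sequence. This observation replaces the multiple integral, the induction on sums and the conjugacy calculation.

The argument has classical relatives. Comparing each sample with its pooled predecessors produces independent rank statistics for identically distributed data [Terpstra (1952)]. When all shapes equal one, $M_k=0$ says that $Z_{k+1}$ is a new minimum, and independence of these events is known from the theory of records [e.g., Nevzorov (2001), Pinsky (2026)].

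## 4. Linear independence

Newton and Chung (2010) also used (4) to study the components (1). With integer shapes, they cleared denominators and compared polynomial degrees, proving linear independence for balanced designs with two or three groups (their Theorem 3). From linear independence they deduced that the log likelihood of the mixing proportions, for data vectors $x^{(1)},\ldots,x^{(G)}$,

$$
l(\pi)=\sum_{g=1}^G\log\Big\{\sum_\eta\pi_\eta\,p(x^{(g)}\mid\eta)\Big\},
$$

is strictly concave when $G$ is large enough (their Theorem 4). Both properties hold more generally.

**Theorem 2.** *For any number of groups, any group sizes and any positive real $\alpha,\alpha_0,\nu_0$, the densities (1) are linearly independent. If the data vectors are independent and have densities on $(0,\infty)^n$, and $G$ is at least the number of structures, then almost surely $l$ is strictly concave on the simplex and has a unique maximizer.*

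The reason is that (1) is essentially a Laplace transform, while the measures $Q_\eta$ live on disjoint sets (Appendix B). Recovering a mixing measure from a transform is a standard route to identifiability [e.g., Teicher (1961)].

## 5. Concluding remarks

Each part of (4) has a direct meaning. There is one factor for each coin, the factors multiply because the coins are independent, and each upper limit compares two ranks in a pooled process.

Because Theorem 1 gives the whole joint distribution of the counts, it also covers any pattern of rises and falls in $Z_1,\ldots,Z_K$. Wherever $Z_k<Z_{k+1}$ is required, the $k$th sum in (4) is taken over $m_k\ge m_{k-1}+a_k$ instead, with $m_0=0$. As in the original theorem, the shapes must be integers; in the present construction they are numbers of points.

## Appendix A: Proof of Theorem 1

The assertions depend only on the joint law of $\mathbb N_1,\ldots,\mathbb N_K$, so we may construct these processes as we please. Take a Poisson process $\mathbb M_K$ of rate $\Lambda_K$. For each $1\le k<K$, take an infinite sequence of tosses of a coin, called coin $k$, with heads probability $\lambda_{k+1}/\Lambda_{k+1}$. The process and all the tosses are independent. For $k=K-1,\ldots,1$ in turn, send the $i$th point of $\mathbb M_{k+1}$ to $\mathbb N_{k+1}$ if the $i$th toss of coin $k$ is a head, and to $\mathbb M_k$ if it is a tail. Finally put $\mathbb N_1=\mathbb M_1$. Each split uses a fresh coin, so by Lemma 1 below it yields Poisson processes of rates $\lambda_{k+1}$ and $\Lambda_k$ that are independent of each other and of the processes already set aside. Thus the $\mathbb N_k$ have the required joint law, and $\mathbb M_k=\mathbb N_1+\cdots+\mathbb N_k$.

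The point $Z_{k+1}$ receives the $a_{k+1}$th head of coin $k$, and the points of $\mathbb M_k$ before it receive the earlier tails. Hence

$$
M_k=\text{the number of tails before the $a_{k+1}$th head of coin $k$}.
$$

Different counts are functions of different coins, so they are mutually independent. Also, $M_k=m$ means that toss $m+a_{k+1}$ is a head and exactly $m$ of the preceding tosses are tails. This has probability (2).

The interval $(0,Z_k]$ holds $a_k$ points of $\mathbb N_k$ and $M_{k-1}$ other points of $\mathbb M_k$, so $Z_k$ is point number $M_{k-1}+a_k$ of $\mathbb M_k$. The points of $\mathbb M_k$ in $(0,Z_{k+1}]$ are its first $M_k$ points. Therefore $Z_k>Z_{k+1}$ exactly when $M_{k-1}+a_k>M_k$, which is (3). Summing the joint mass function $\prod_k p_k(m_k)$ subject to these inequalities gives (4). $\square$

The lemma used above is the familiar splitting property [e.g., Kingman (1993), Section 5.1]. Its proof is included for completeness.

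**Lemma 1.** *Label the successive points of a Poisson process of rate $\lambda+\mu$ by independent coin tosses, independent of the process, with heads probability $\lambda/(\lambda+\mu)$. The heads and the tails form independent Poisson processes of rates $\lambda$ and $\mu$.*

**Proof.** An interval of length $t$ receives $i$ heads and $j$ tails with probability

$$
e^{-(\lambda+\mu)t}\frac{\{(\lambda+\mu)t\}^{i+j}}{(i+j)!}
\binom{i+j}{i}\frac{\lambda^i\mu^j}{(\lambda+\mu)^{i+j}}
=e^{-\lambda t}\frac{(\lambda t)^i}{i!}\cdot e^{-\mu t}\frac{(\mu t)^j}{j!}.
$$

For disjoint intervals these probabilities multiply, because the intervals have independent totals and, given the process, use disjoint sets of tosses. $\square$

## Appendix B: Proof of Theorem 2

For a real vector $b=(b_\eta)$, put $T_b(x)=\sum_\eta b_\eta\,p(x\mid\eta)$ and $Q=\sum_\eta b_\eta Q_\eta$. Suppose that $T_b$ vanishes identically. The vector $s$ of group sums ranges over all of $(0,\infty)^p$, so by (1) the finite signed measure

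$$
e^{-\alpha(\theta_1+\cdots+\theta_p)}\,w(\theta)\,Q(d\theta)
$$

has zero Laplace transform. A finite measure on $[0,\infty)^p$ is determined by its Laplace transform [e.g., Kallenberg (2002), Chapter 5], so the positive and negative parts of this measure agree. The factor multiplying $Q$ is strictly positive on $(0,\infty)^p$, and hence $Q=0$. Since the sets $C_\eta$ are disjoint, $b_\eta=Q(C_\eta)=0$ for every $\eta$.

For concavity we adapt the dimension count in Lemma 1 of Newton and Chung (2010), which they credit to L. Borisov. The integral in (1) is holomorphic in $s$ where all $\operatorname{Re}s_j>0$. For $b\ne0$, therefore, $T_b$ is a nonzero real-analytic function on $(0,\infty)^n$, and its zero set has Lebesgue measure zero. Let

$$
V_g=\{b:T_b(x^{(1)})=\cdots=T_b(x^{(g)})=0\}.
$$

Condition on the first $g$ data vectors. If $V_g$ contains some $b\ne0$, then $T_b(x^{(g+1)})\ne0$ almost surely, so $\dim V_{g+1}<\dim V_g$. The dimension of $V_0$ is the number of structures, and thus $V_G=\{0\}$ almost surely.

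The linear map $\pi\mapsto(T_\pi(x^{(g)}))_{g\le G}$ is then injective, and it takes the simplex into $(0,\infty)^G$. Composing it with the strictly concave function $y\mapsto\sum_g\log y_g$ gives $l$. So $l$ is continuous and strictly concave on the compact simplex, and it has exactly one maximizer. $\square$
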